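# Minimax and Adaptive Hypothesis Testing for Ellipsoids and Besov Bodies in Dual Bases

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* Primary 62G10; Secondary 62G20, 42A61.

*Key words and phrases:* minimax signal detection, adaptive testing, uncertainty principle, Barron class, containers.

**Abstract**

A signal is observed in white Gaussian noise of level $\varepsilon\to0$. The alternative is a body of $l_q$-type with a small body of $l_p$-type removed. In the theory of Ingster and Suslina both bodies are described in one basis. Here one is described in the trigonometric basis and the other in a wavelet basis of Shannon type. An example is an ellipsoid of Fourier coefficients with an $L_p$-ball removed, $1<p<\infty$.

Let $1\le p,q<\infty$. We find exact rates of testing in the nonclassical region under an embedding condition, with the exception of two hypersurfaces of parameters. We also find exact adaptive rates for compact sets of these parameters which have interior points and avoid $p=2$ and $q=2$.

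For $q<2<p$ and rates of Gaussian type, two new effects appear. The rate contains a power of $\log\log\varepsilon^{-1}$ even when all parameters are known. Also, a union of two tests, each invariant under permutations within the levels of one basis, loses a power of $\varepsilon$. The proofs use priors on arithmetic progressions of unknown step and an uncertainty principle for undetectable signals.

## 1 Introduction

### 1.1 Minimax setting

Let $X=v+\xi$ be observed, where $v\in l_2$ and $\xi$ has independent standard Gaussian coordinates. We test $v=0$ against $v\in V_\varepsilon$. For a test $\psi$ put
$$\alpha(\psi)=\mathbf E_0\psi,\qquad \beta(\psi,v)=\mathbf E_v(1-\psi),\qquad \beta(\psi,V)=\sup_{v\in V}\beta(\psi,v).$$
Let $\beta(\alpha,V)$ be the infimum of $\beta(\psi,V)$ over tests of level $\alpha\in(0,1)$.

The sequence is divided into levels $v_j\in\mathbb R^{n}$, $n=2^j$, $j\ge0$, with coordinates indexed by $\mathbb Z_n$. We write $|\cdot|_p$ for the $l_p$-norm and $\|\cdot\|=|\cdot|_2$. Put
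$$\|v\|_{r,p,p_1}=\big|(2^{jr}|v_j|_p)_{j\ge0}\big|_{p_1}.$$
The balls of this norm are Besov bodies. For $p_1=p$ they are equivalent to ellipsoids with power semi-axes.

### 1.2 Alternatives in two bases

Let $\operatorname{cas}=\cos+\sin$, and let $H=(n^{-1/2}\operatorname{cas}(2\pi xz/n))_{x,z\in\mathbb Z_n}$ be the real form of the discrete Fourier transform. This matrix is symmetric and orthogonal. Put $\hat v=(Hv_j)_{j\ge0}$. For $\kappa=(p,q,r,s)$ we study the sets
$$V_\varepsilon(\kappa,\rho)=\{v\in l_2:\ \|\hat v\|_{s,q,q_1}\le1/\varepsilon,\ \ \|v\|_{r,p,p_1}\ge\rho/\varepsilon\}.\tag{1.1}$$
The indices $p_1,q_1\in[1,\infty]$ are arbitrary and may depend on $\kappa$.

These sets arise in the model $dX_\varepsilon=f\,dt+\varepsilon\,dW$ on $[0,1]$ with periodic $f=\sum_{\nu\ne0}c_\nu\operatorname{cas}(2\pi\nu t)$. The sets of integers
$$I_0=\{-1\},\qquad I_j=[-2^j,-2^{j-1})\cup[2^{j-1},2^j)$$
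are complete systems of residues modulo $2^j$. Let $f_j$ be the part of $f$ with frequencies in $I_j$, and put $\hat v_j=(c_\nu/\varepsilon)_{\nu\in I_j}$. Then $\varepsilon v_j=(n^{-1/2}f_j(x/n))_x$ is a vector of wavelet coefficients of Shannon type.

For $1<p<\infty$ the Marcinkiewicz–Zygmund inequality and M. Riesz's theorem [17] give $\varepsilon|v_j|_p\asymp n^{1/p-1/2}\|f_j\|_{L_p}$. The reverse sampling inequality follows here by duality, since sampling is an $L_2$-isometry on each level. Hence $\varepsilon\|v\|_{r,p,p_1}$ is equivalent to the Besov norm of smoothness $r-1/2+1/p$. The Sobolev norm of the same smoothness lies between the cases $p_1=1$ and $p_1=\infty$.

Thus (1.1) describes a Fourier ellipsoid with a Besov, Sobolev or $L_p$-ball removed. The case $q=1$ is a periodic Barron class [3]. Exchanging $v$ and $\hat v$, we get a Besov ball ($1<q<\infty$) with a Fourier ellipsoid removed.

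### 1.3 Earlier results and adaptive setting

If $\hat v$ is replaced by $v$ in (1.1), the problem is well understood. After the work of Ermakov [9] and of Lepski and Spokoiny [14], Ingster and Suslina [11, 12] divided the set of $\kappa$ into regions of classical, trivial, degenerate and Gaussian types.

Spokoiny [16] discovered that ignorance of the smoothness costs a power of $\log\log\varepsilon^{-1}$. Ingster [10] treated an unknown $\kappa$ in the main Gaussian regions, for ellipsoids with ellipsoids removed and for Besov bodies with Besov bodies removed.

We ask what happens when one body is of each of these two kinds, each in its natural basis. For $p=2$ or $q=2$ nothing changes, because $H$ is an isometry. I know of no treatment of the other cases. If $q<2<p$, the first constraint favours signals that are sparse in frequency and the second favours signals that are sparse in time. One must then find how far an undetectable signal can be both.

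## 2 Main results

Let $1\le p,q<\infty$, $a=1/2-1/p$ and $b=1/q-1/2$. For $\gamma\in[0,1]$ put
$$d=\frac{1-\gamma}2,\qquad M=\max(0,a,\gamma b),\qquad \mu=\max(0,\min(a,\gamma b)),$$
$$F_\kappa(\gamma)=r-a-\gamma(s+b)+\max\{(d+M)/2,\ M\}.$$
We assume $F_\kappa(0)>0>F_\kappa(1)$, that is,
$$r>\begin{cases}1/4-1/p,&p\le2,\\-1/(2p),&p>2,\end{cases}\qquad\qquad s-r>\max(0,a,b)-a-b.\tag{2.1}$$
The first inequality defines the nonclassical region of [11]. The second ensures that the first body in (1.1) is compact in the norm of the second.

The function $F_\kappa$ is convex, so it has one root $\gamma=\gamma(\kappa)$ in $(0,1)$. From now on $d,M,\mu$ are taken at this root.

Let $\Xi$ be the set of $\kappa$ which satisfy (2.1) and lie on neither of the hypersurfaces $\{M=d\}$ and $\{a=\gamma b>0\}$. We call $\kappa$ *Gaussian* if $M<d$ and *degenerate* if $M>d$. Put
$$\rho^*_\varepsilon(\kappa)=\begin{cases}\varepsilon^{1-\gamma}(\log\log\varepsilon^{-1})^{\mu},&M<d,\\ \big(\varepsilon\sqrt{\log\varepsilon^{-1}}\,\big)^{1-\gamma},&M>d,\end{cases}$$
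$$\rho^*_{\varepsilon,ad}(\kappa)=\rho^*_\varepsilon(\kappa)\,(\log\log\varepsilon^{-1})^{\max(0,d-M)/2}.$$

**Theorem 1.** *Let $\kappa\in\Xi$ and $\alpha\in(0,1)$.*

1. *If $\rho_\varepsilon/\rho_\varepsilon^*(\kappa)\to\infty$, then $\beta(\alpha,V_\varepsilon(\kappa,\rho_\varepsilon))\to0$.*
2. *If $\rho_\varepsilon/\rho_\varepsilon^*(\kappa)\to0$, then $\beta(\alpha,V_\varepsilon(\kappa,\rho_\varepsilon))\to1-\alpha$.*

**Theorem 2.** *Let $K\subset\Xi$ be a compact set on which $p\neq2$ and $q\ne2$. Put $V_\varepsilon(K)=\bigcup_{\kappa\in K}V_\varepsilon(\kappa,\rho_\varepsilon(\kappa))$. There are constants $C,c>0$, depending on $K$, with the following properties.*

1. *If $\rho_\varepsilon\ge C\rho^*_{\varepsilon,ad}$ on $K$, then there are tests with $\alpha(\psi_\varepsilon)\to0$ and $\beta(\psi_\varepsilon,V_\varepsilon(K))\to0$.*
2. *If $\rho_\varepsilon\le c\rho^*_{\varepsilon,ad}$ on a fixed nonempty open subset of $\mathbb R^4$ contained in $K$, then $\beta(\alpha,V_\varepsilon(K))\to1-\alpha$.*

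**Remark 2.1.** The one-basis rates of [10, 11] in the main Gaussian and degenerate regions are given by the same formulas, with $M=\max(0,a+\gamma b)$ and $\mu=0$. So the sum of the two exponents is replaced by their maximum, and in the Gaussian case their minimum survives as a power of $\log\log\varepsilon^{-1}$. Note that $\mu>0$ exactly when $q<2<p$.

**Corollary 2.1.** *Let $s>0$ and $2\le p<2+2/(4s+1)$. For the class $\sum|\nu|^s|c_\nu|\le1$ with an $L_p$-ball removed, the critical radius is*
$$\varepsilon^{(4s+1)/(4s+2)}(\log\log\varepsilon^{-1})^{1/2-1/p}.$$

Indeed, here $r=a$, $b=1/2$, $\gamma=1/(4s+2)$ and $a<M=\gamma/2<d$.

It is not enough to apply level-symmetric tests, such as the Besov-body tests of [10], in each of the two bases.

**Proposition 2.1.** *Let $\kappa\in\Xi$ be Gaussian and $q<2<p$. Let $\psi_\varepsilon=\max(\psi'_\varepsilon(X),\psi''_\varepsilon(\hat X))$, where $\psi'_\varepsilon$ and $\psi''_\varepsilon$ are invariant under permutations within each level. There is $c=c(\kappa)>0$ such that $\alpha(\psi_\varepsilon)\to0$ implies $\beta(\psi_\varepsilon,V_\varepsilon(\kappa,\varepsilon^{-c}\rho^*_\varepsilon))\to1$.*

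The upper bounds follow from an uncertainty principle on one level. For $u\ge1$ put
$$N=u\sqrt n,\qquad\Lambda=\log\log n,\qquad\mathcal E(k)=\min\{N,\ k\log(e+N/k)\}.$$

**Theorem 3.** *For each $\delta>0$ there are $c_0\in(0,1/2)$, $C$ and $n_0$ with the following property. For $n=2^j\ge n_0$ and $1\le u^2\le\log n$ there is a test $\psi_{n,u}$ on $\mathbb R^n$ of level $Ce^{-u^2}$ such that every $v$ with $\beta(\psi_{n,u},v)>e^{-u^2}$ satisfies 1 and 2.*

1. *Any $k$ coordinates of $v$, or of $Hv$, have sum of squares at most $C\mathcal E(k)$.*
2. *Suppose that $v_x^2\ge E/k>0$ for $k$ values of $x$. Suppose also that $Hv=w'+w''$, where $w'$ has at most $m\le n$ nonzero coordinates, $|w'|_1\le c_0\sqrt{Em}$ and $\|w''\|\le c_0\sqrt E$. Then $km\ge n/2$. Moreover, for both $(k_1,k_2)=(k,m)$ and $(k_1,k_2)=(m,k)$,*
$$E\le C\,\frac{km}n\,\min\Big\{\log n\cdot\log\frac{en}{k_2},\ \ \Lambda\Big(\frac NE+\frac N{k_1}+\frac{k_1}N\Big)^{\delta}\Big\}.\tag{2.2}$$

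The bound $km\ge n/2$ is the uncertainty principle of Donoho and Stark [8]. Inequality (2.2) says that the ratio $km/n$ also limits the energy that can be hidden in the noise.

**Remark 2.2.** We obtain rates and not sharp constants. The tests use exhaustive search, and no claim is made about their computational cost.

Section 3 contains the lower bounds. Its method of orthogonal priors comes from Burnashev [6] and Ingster [10]. Theorem 3 is proved in Section 4, and the upper bounds are deduced in Section 5.

Section 4 borrows Maurey's sampling method [15] (see [1] for a recent use on $\mathbb Z_n$), the idea of containers [13, 2], and Stein's method under local dependence [7]. That an entropy constraint can force Gaussian behaviour is familiar from [4]. The concentration inequalities we use are in [5].

## 3 Lower bounds

### 3.1 Least favourable profiles

A profile $(E_*,k_*,m_*)$ lists the energy of a signal on one level and the effective numbers of nonzero coordinates of $v_j$ and $Hv_j$. Put $t_*=\Lambda$ if $\mu>0$, and $t_*=1$ otherwise. We attach the following profile to $\kappa$.

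| Case | $(E_*,k_*,m_*)$ |
|---|---|
| $M=0$ | $(N,\ n,\ n)$ |
| $0<M=a<d$ | $(N,\ N,\ n/t_*)$ |
| $0<M=\gamma b<d$ | $(N,\ n/t_*,\ N)$ |
| $M=a>d$ | $(\log n,\ 1,\ n)$ |
| $M=\gamma b>d$ | $(\log n,\ n,\ 1)$ |

Put $U_n=E_*^{1/2}k_*^{-a}$ and $W_n=E_*^{1/2}m_*^{b}$. Substitution gives
$$n^{r-\gamma s}U_nW_n^{-\gamma}=n^{F_\kappa(\gamma)}\Psi_n=\Psi_n,\qquad \Psi_n=\begin{cases}u^{d-M}\Lambda^\mu,&M<d,\\(\log n)^d,&M>d.\end{cases}\tag{3.1}$$
The first equality remains true for arguments near the root. Therefore, up to powers of $u$, $\Lambda$ and $\log n$, the quantity $n^sW_n$ equals $n^{1/\phi}$, where $1/\phi=-F_\kappa'(\gamma)>0$.

The *critical level* $j_*\sim\phi\log_2\varepsilon^{-1}$ is defined by $n^sW_n\asymp1/\varepsilon$. On this level
$$n^rU_n\asymp\varepsilon^{-\gamma}\Psi_n\asymp\begin{cases}\rho^*_\varepsilon/\varepsilon,&u=1,\\ \rho^*_{\varepsilon,ad}/\varepsilon,&u^2\asymp\log\log\varepsilon^{-1}.\end{cases}\tag{3.2}$$

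### 3.2 Priors on one level

**Lemma 3.1.** *Fix $R>2$. Let $n$ be large and $1\le u^2\le2\Lambda$. For each profile there is a prior on $\mathbb R^n$ on whose support*
$$|w|_\ell\asymp E_*^{1/2}k_*^{1/\ell-1/2},\qquad|Hw|_\ell\asymp E_*^{1/2}m_*^{1/\ell-1/2},\qquad1\le\ell\le R.$$
*Two independent draws satisfy $\mathbf E\exp\langle w,w'\rangle\le e^{Cu^2}$. The constants depend only on $R$.*

**Proof.** By Hölder's inequality it suffices to check the upper bounds for $\ell=1,R$ and the lower bound for $\ell=2$. Applying $H$ exchanges $k_*$ and $m_*$, so three profiles remain.

For $(\log n,1,n)$ take one coordinate equal to $\sqrt{\log n}$, at a uniform position. The exponential moment is less than 2.

For $(N,n,n)$ take independent coordinates $\pm\sqrt{N/n}$. The exponential moment is $\cosh^n(N/n)\le e^{u^2/2}$. By the inequalities of Khintchine and Markov, the norm bounds hold with probability at least $1/2$. Conditioning on them multiplies the moment by at most 4.

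Consider $(N,N,n/t_*)$. Let $t=2$ if $t_*=1$. Otherwise let $t$ be a power of two in $(\Lambda/4,\Lambda/2]$. Put
$$\chi=(2/t)\,\mathbf 1_{[0,t/2)}*\mathbf 1_{[0,t/2)}.$$
Then $0\le\chi\le1$ and $\|\chi\|^2\asymp t$. The transform $\tilde\chi(z)=\sum_l\chi_le^{2\pi ilz/n}$ satisfies $|\tilde\chi|\le t$ and $\sum_z|\tilde\chi(z)|=n$.

Choose an odd step $\lambda\in\mathbb Z_n$ uniformly, and put
$$w_{\lambda(it+l)}=\zeta_i\chi_l,\qquad0\le l<t,\quad0\le i<n/t.$$
The $\zeta_i$ are independent. They equal $\pm1$ with probability $h/2$ each and are zero otherwise, where $h=u/\sqrt n$.

With probability tending to one, the number of nonzero $\zeta_i$ lies between $N/(2t)$ and $2N/t$. Given their positions and $\lambda$, Khintchine's inequality yields
$$\mathbf E|Hw|_\ell^\ell\le C\Big(\frac N{tn}\Big)^{\ell/2}\sum_z|\tilde\chi(z)|^\ell\le CN^{\ell/2}(n/t)^{1-\ell/2}.$$
So with probability at least $1/2$ the norm bounds hold and the support $S$ of $w$ has at most $2N$ points. We condition on this event.

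Fix such a $w$, and let $w'$ be an unconditioned draw with step $\lambda'$. Let $n_i\le t$ be the number of points of $S$ in the $i$th block of $w'$. Then
$$\mathbf E(e^{\langle w,w'\rangle}\mid\lambda')\le\exp\Big(h\sum_i(\cosh n_i-1)\Big).$$
The sum is at most $\min(|S|+e^tZ,\ e^t|S|)$, where $Z$ counts the pairs $x,y\in S$ with $x-y\in\lambda'\{1,\dots,t-1\}$.

For $1\le l<t$ the congruence $\lambda'l=x-y$ has at most $t$ solutions. Hence $\mathbf EZ\le8u^2t^2$. Splitting according to whether $Z\le n^{1/4}$, we get
$$\mathbf Ee^{\langle w,w'\rangle}\le\exp(2u^2+he^tn^{1/4})+8u^2t^2n^{-1/4}\exp(2u^2e^t).$$
Since $u^2e^t=o(\log n)$, the right side is at most $2e^{2u^2}$. Conditioning $w'$ adds a factor 2. ∎

### 3.3 Lower bounds of Theorems 1 and 2

Place the prior of Lemma 3.1 on the critical level and multiply it by a small $c_1>0$. By (3.2) it is supported on $V_\varepsilon(\kappa,\rho)$ whenever $\rho\le C^{-1}c_1\varepsilon^{1-\gamma}\Psi_n$. By Jensen's inequality its likelihood ratio $\mathcal L$ satisfies
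$$\mathbf E_0\mathcal L^2=\mathbf E\exp(c_1^2\langle w,w'\rangle)\le e^{Cc_1^2u^2}.$$
Also $\beta(\alpha,V_\varepsilon)\ge1-\alpha-(\mathbf E_0\mathcal L^2-1)^{1/2}$. Taking $u=1$ and $c_1\to0$ proves Theorem 1, part 2.

For Theorem 2 take $u^2=\log\log\varepsilon^{-1}$. In the open set choose a segment on which only $s$ varies and the profile does not change. On it $1/\phi=s+\mathrm{const}$, so there are $J\asymp\log\varepsilon^{-1}$ different critical levels.

The likelihood ratios of the corresponding priors are independent under the null. Their average has variance at most $J^{-1}e^{Cc_1^2u^2}$, which tends to zero for a small fixed $c_1$. This proves part 2. ∎

### 3.4 Proof of Proposition 2.1

By (2.1), $s+1/(2q)>0$. Take the largest $n=4^i$ with $n^{s+1/(2q)}\le1/\varepsilon$. On this level let $v$ be the indicator of the subgroup $\sqrt n\,\mathbb Z_n$. Then $Hv=v$. Moreover,
$$r+\frac1{2p}-\gamma\Big(s+\frac1{2q}\Big)=F_\kappa(\gamma)+\frac\mu2=\frac\mu2.$$
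So $v\in V_\varepsilon(\kappa,\varepsilon^{-c}\rho^*_\varepsilon)$ for small $c$.

An invariant test has the same power at $v$ as against a uniformly permuted copy of $v$. For this mixture, comparison of the hypergeometric and binomial laws gives $\mathbf E_0\mathcal L^2\le e^{e-1}$. By the Cauchy–Schwarz inequality both $\psi'_\varepsilon$ and $\psi''_\varepsilon$ have power $O(\alpha(\psi_\varepsilon)^{1/2})$ at $v$. ∎

## 4 Upper bounds on one level

### 4.1 Notation and elementary tests

We identify $w\in\mathbb R^n$ with the function
$$w(z)=\sum_xw_xe_x(z)=\sqrt n\,(Hw)_z,\qquad e_x(z)=\operatorname{cas}(2\pi xz/n).$$
The symbols $\int$ and $\operatorname{mes}$ refer to the uniform probability on $z\in\mathbb Z_n$. The $e_x$ are orthonormal and bounded by $\sqrt2$. With $\cos_x(z)=\cos(2\pi xz/n)$ and $\sin_x$ defined likewise,
$$e_xe_y=\cos_{x-y}+\sin_{x+y}.\tag{4.1}$$

Products and nonlinear operations on functions are pointwise in $z$. Supports, the norms $|w|_p$ and the restriction $w_Y=\sum_{x\in Y}w_xe_x$ refer to coefficients. Put $[t]_\theta=\operatorname{sign}(t)(|t|-\theta)_+$. We often use
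$$\|[f+g]_{\theta+\theta'}\|\le\|[f]_\theta\|+\|[g]_{\theta'}\|.$$

**Lemma 4.1.** *Let $A$ be a matrix with $l$ rows of norm at most 1 and with operator norm at most $\lambda$. Let $\theta\ge0$ and $h\ge1$. There is a test of level $e^{-h}$ such that every $w$ with second kind error greater than $e^{-h}$ satisfies*
$$\sum_i[(Aw)_i]_\theta^2\le C\big(\lambda^2h+\lambda\sqrt{hl}\,e^{-\theta^2/4}\big).$$

**Proof.** The statistic $Z=(\sum_i[(AX)_i]_\theta^2)^{1/2}$ is $\lambda$-Lipschitz. Put $m_w^2=\mathbf E_wZ^2$, so that $m_0^2\le le^{-\theta^2/2}$. Reject when $Z>m_0+\lambda\sqrt{2h}$.

Gaussian concentration gives the level. Together with $\operatorname{Var}Z\le\lambda^2$, it gives $m_w\le m_0+C\lambda\sqrt h$ for the vectors in question.

For a centred Gaussian variable $\xi$, the function $t\mapsto\mathbf E[t+\xi]_\theta^2$ is even and convex. Its second derivative is $2\mathbf P(|t+\xi|>\theta)$, which is at least 1 for $|t|>\theta$. Hence $\sum_i[(Aw)_i]_\theta^2\le2(m_w^2-m_0^2)$, and the bound follows. ∎

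### 4.2 Random sampling

**Lemma 4.2.** *For $Y\subset\mathbb Z_n$ and integers $k,l\ge1$ there is a family of functions $\mathcal G(Y,k,l)$ with $\log|\mathcal G|\le Cl\log(e+|Y|/l)$ and with the following property. Let $\sigma$ be supported on $Y$, and suppose that*
$$|\sigma|_1\le\varrho\sqrt k,\qquad\Theta\ge4\varrho\sqrt{(k/l)\log(e+k/l)},$$
$$|\langle w,g\rangle|+|\langle w_Y,g\rangle|\le C'\varrho\|g\|\quad\text{for all }g\in\mathcal G.$$
*Then, with constants depending on $C'$:*

*(I) If $\|\sigma\|\le\varrho$, there is $g$ with $\max_z|g(z)|\le\Theta$, $\|g\|\le C\varrho$ and $\langle w,\sigma-g\rangle\le C\varrho^2$.*

*(II) If $\|w_Y-\sigma\|\le C'\varrho$, then $\|[\sigma]_\Theta\|\le C\varrho$.*

**Proof.** Let $Z_1,\dots,Z_l$ be independent. Each equals $\operatorname{sign}(\sigma_x)e_x$ with probability $|\sigma_x|/(\varrho\sqrt k)$, and is zero with the remaining probability. Put
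$$G=\frac{\varrho\sqrt k}l\sum_iZ_i,\qquad\theta=2\varrho\sqrt{(k/l)\log(e+k/l)},$$
$$G'=[G]_\theta,\qquad\Gamma=|[G-\sigma]_\theta|.$$
Let $\mathcal G$ consist of all possible values of $G'/\varrho$, over all $\sigma$ and $\varrho$. There are at most $\binom{2|Y|+l}l$ of them.

We have $\mathbf EG=\sigma$. Hoeffding's inequality gives
$$\mathbf P(|G(z)-\sigma(z)|>t)\le2\exp(-t^2l/(4\varrho^2k)),$$
whence $\mathbf E\|\Gamma\|^2\le8\varrho^2$. Pointwise,
$$G'^2\le\sigma G'+\Gamma|G'|,\qquad|[\sigma]_{2\theta}|\le|G'|+\Gamma.$$

In case (I) the first inequality gives $\|G'\|\le\varrho+\|\Gamma\|$. Take $g=\mathbf E(G-G')=\sigma-\mathbf EG'$.

In case (II) we have $\langle\sigma,G'\rangle\le2C'\varrho\|G'\|$. So $\|G'\|\le2C'\varrho+\|\Gamma\|$, and the second inequality completes the proof. ∎

### 4.3 Containers

For $Y=\mathbb Z_n$ each sampled position costs $\log n$ in Lemma 4.2. The next lemma places a part of $\sigma$ in a short list $Y'$, where positions are cheaper. The remaining part has light tails outside a set $B$ with a very short description.

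**Lemma 4.3.** *Fix integers $R,C_0\ge1$ and let $n$ be large. Let $L,k$ be integers with $2\le L\le(\log n)^{C_0}$ and $n^{1/3}\le k\le n$, and let $Y\subset\mathbb Z_n$. There are a family $\mathcal Y(Y,k,L)$ of subsets of $Y$, each of size at most $L^Ck$, and a family $\mathcal B(k,L)$ of subsets of $\mathbb Z_n$, such that*
$$\log|\mathcal Y|\le C\frac kL\log\Big(L+\frac{|Y|}k\Big),\qquad\log|\mathcal B|\le L^C\log n,$$
*and the following holds. Let $\sigma$ be supported on $Y$, let $|\sigma|_1\le\sqrt k$, and let all $\sqrt k\,\sigma_x$ be integers of modulus at most $L$. Let $1/L\le\theta\le L$. Then for some $Y'\in\mathcal Y$ and $B\in\mathcal B$ the function $g=\sigma-\sigma_{Y'}$ satisfies*
$$\theta\sqrt{\operatorname{mes}B}\le\|g\mathbf 1_B\|+C/L,\tag{4.2}$$
$$\|[g\mathbf 1_{B^c}]_\Theta\|\le C(\theta/\Theta)^R\|\sigma\|+C/L,\qquad\theta\le\Theta\le L.\tag{4.3}$$
*The constant $C$ depends only on $R$.*

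**Proof.** The support $S_0$ of $\sigma$ has at most $k$ points, and $\|\sigma\|^2\le L$. Put
$$\eta=L^{-4R-15},\qquad\eta_1=\eta^8,\qquad D_0=16\eta_1^{-5}.$$
The symbol $\tilde O(\cdot)$ hides fixed powers of $\log n$. Let $\iota_x$ be independent Bernoulli variables with mean $1/L$. This one sample is used throughout.

*Steps.* We shrink a nonrandom set $S$, starting from $S_0$. A step is given by numbers $c_x\ge0$ for $x\in S$, by random numbers $c_x^*\ge0$ for $x\in\mathbb Z_n$, and by a level $\vartheta_0>0$. For a threshold $\vartheta$ it *deletes* $\{x\in S:c_x>\vartheta\}$ and *records* $\{x\in Y:c_x^*>\vartheta\}$.

An *error* is a point of $S$ that belongs to exactly one of these two sets. By averaging, we can fix a nonrandom $\vartheta\in[\vartheta_0,2\vartheta_0]$ for which the expected number of errors is at most
$$\vartheta_0^{-1}\sum_{x\in S}\mathbf E|c_x^*-c_x|.\tag{4.4}$$

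Given $D\subset\mathbb Z_n$, write $x\sim y$ if $x-y\in D$ or $x+y\in D$. Put $\deg x=\#\{y\in S:x\sim y\}\le2|D|$. A *degree step* uses
$$c_x=\sqrt{\deg x},\qquad c_x^*=\Big(L\sum_{y\in S,\ x\sim y}\iota_y\Big)^{1/2}.$$
Here $\mathbf E|c_x^*-c_x|\le\sqrt L$, and the recorded set has at most $2|D|k$ points.

*Stage 1.* Call a residue *popular* if it is the sum or the difference of at least $\eta_1k$ ordered pairs from $S$. Suppose there are at least $D_0$ popular residues, and let $D$ consist of $D_0$ of them. Then $\sum_{x\in S}\deg x\ge\eta_1kD_0/2$. So at least $\eta_1k/8$ points have degree greater than $\eta_1D_0/4=4\eta_1^{-4}$.

A degree step with $\vartheta_0=\eta_1^{-2}$ deletes these points. We repeat this while possible. There are at most $8/\eta_1$ steps, with at most $8\eta_1\sqrt L\,k$ expected errors in all.

*Stage 2.* Now fix $D$ to be the set of all popular residues, so that $|D|<D_0$. Make one degree step with $\vartheta_0=L^5$. It has at most $kL^{-4}$ expected errors. From now on all points of $S$ have degree at most $4L^{10}$, and no residue outside $D$ is popular.

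*Stage 3.* For the current $S$ put $f=\sigma_S$. With sums over $x,y\in S$, define
$$\tau=\sum_{x-y\in D}\sigma_x\sigma_y\cos_{x-y}+\sum_{x+y\in D}\sigma_x\sigma_y\sin_{x+y},\qquad B=\{\tau>\theta^2\}.$$
Let $\mathcal B$ consist of all superlevel sets of trigonometric polynomials with at most $D_0$ frequencies whose coefficients lie in $k^{-1}\mathbb Z\cap[-k,k]$. This family has the required size and contains $B$.

Put
$$\varphi_i(t)=\int_0^t\Big(1-\frac{\sin(t'/L)}{t'/L}\Big)^idt'.$$
Let $(\omega,\varphi)$ be one of the pairs $(\mathbf 1_B,\varphi_0)$ and $(\mathbf 1_{B^c},\varphi_i)$, $1\le i\le R$. We have $\varphi'(t)=\int\cos(\lambda t)\,\mathsf m(d\lambda)$, where $\mathsf m$ is a signed measure on $[-R/L,R/L]$ of variation at most $2^R$.

With $\varsigma^2=(L-1)\|f\|^2\le L^2$, define
$$\Phi(t)=\int\frac{\sin\lambda t}\lambda\,e^{\lambda^2\varsigma^2/2}\,\mathsf m(d\lambda).$$
Then $\Phi(0)=0$, and the first four derivatives of $\Phi$ are bounded by $C$. For a standard Gaussian $Z$ we have $\mathbf E\Phi(t+\varsigma Z)=\varphi(t)$.

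Let $G=L\sum_{y\in S}\iota_y\sigma_ye_y$. Let $G^x$ be the same sum without the terms for which $x\sim y$. Put
$$\zeta_x=\langle\omega\Phi(G^x),e_x\rangle.$$
Note that $\|G\|^2\le L^3$, and that $|G-G^x|=\tilde O(k^{-1/2})$ pointwise. We claim that
$$\sum_{x\in S}\zeta_x^2\le CL^{24},\qquad\sum_{x\in S}\operatorname{Var}\zeta_x\le CL^4\eta_1,\tag{4.5}$$
$$\sum_{x\in S}\sigma_x\mathbf E\zeta_x=\int\omega\,\big(f\varphi(f)-\tau\varphi'(f)\big)+\tilde O(k^{-1/2}).\tag{4.6}$$

For $x\in S$ the degree bound gives $|G-G^x|\le CL^{12}k^{-1/2}$. With Bessel's inequality this proves the first part of (4.5).

For the second part we use the Efron–Stein inequality. Flipping $\iota_y$ affects $\zeta_x$ only if $x\not\sim y$. In that case it changes $\Phi(G^x)$ by
$$s_ye_y\Phi'(G)+s_ye_y\big(\Phi'(G^x)-\Phi'(G)\big)+\tfrac12s_y^2e_y^2\Phi''(G)+\tilde O(k^{-3/2}),$$
where $s_y=\pm L\sigma_y$ does not depend on $x$. Take the scalar product of each term with $\omega e_x$, square it, and sum over the pairs $x\not\sim y$ in $S$.

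For the first term use (4.1). Each residue outside $D$ is a sum or a difference of fewer than $\eta_1k$ pairs. So Parseval's identity bounds this contribution by
$$(L^4/k)\cdot2\eta_1k\,\|\omega\Phi'(G)\|^2\le CL^4\eta_1.$$
The second term contributes $\tilde O(1/k)$, by Bessel's inequality in $y$. So does the third, by Bessel's inequality in $x$. The remainder contributes $k^2\tilde O(k^{-3})$. This proves (4.5).

To prove (4.6), note that $G-G^x$ is independent of $G^x$. Taylor's formula therefore gives
$$\mathbf E\Phi(G^x)=\mathbf E\Phi(G)-\sum_{y\in S,\ x\sim y}\sigma_ye_y\;\mathbf E\Phi'(G)+\tilde O(1/k).$$
Multiply by $\omega\sigma_xe_x$, integrate, and sum over $x\in S$. Up to $\tilde O(k^{-1/2})$, the result is
$$\int\omega\,\big(f\,\mathbf E\Phi(G)-\tau_1\mathbf E\Phi'(G)\big),\qquad\tau_1=\sum_{x\sim y}\sigma_x\sigma_ye_xe_y.$$

By (4.1), $\tau_1-\tau$ is a sum of at most $2|D|k$ sines and cosines with coefficients at most $L^2/k$. Each frequency occurs $O(|D|)$ times, because $x-y$ and $x+y$ determine $(x,y)$ up to two choices. Hence $\|\tau_1-\tau\|=\tilde O(k^{-1/2})$.

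The third absolute moments of the centred summands of $G(z)$ add up to $\tilde O(k^{-1/2})$. By Lindeberg's replacement argument, $G(z)$ may be replaced in $\mathbf E\Phi$ and $\mathbf E\Phi'$, with an error of this order, by a Gaussian variable. This variable has mean $f(z)$ and variance
$$\varsigma^2+(L-1)\sum_{y\in S}\sigma_y^2\sin_{2y}(z).$$
The last sum has norm $\tilde O(k^{-1/2})$. So $\mathbf E\Phi(G)$ and $\mathbf E\Phi'(G)$ are within $\tilde O(k^{-1/2})$ in norm of $\varphi(f)$ and $\varphi'(f)$. Since $\|f\|$ and $\|\tau\|$ are $\tilde O(1)$, we get (4.6).

Suppose that, for some pair $(\omega,\varphi)$, more than $\eta^2k$ points of $S$ satisfy $|\mathbf E\zeta_x|>2\eta/\sqrt k$. Then make a step with
$$c_x=|\mathbf E\zeta_x|,\qquad c_x^*=|\zeta_x|,\qquad\vartheta_0=\eta/\sqrt k,$$
and restart Stage 3 with the new $S$. There are at most $\eta^{-2}$ such steps. By (4.4) and (4.5) they have at most $CL^2\eta k$ expected errors in all.

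Each set recorded in this stage has at most $2D_0k+CL^3k/\eta^2$ points. Indeed, $G^x=G$ outside a set of $2D_0k$ points, and there Bessel's inequality applies.

*The final set.* When Stage 3 stops, (4.5) and (4.6) give, for all pairs $(\omega,\varphi)$,
$$\Big|\int\omega\,\big(f\varphi(f)-\tau\varphi'(f)\big)\Big|\le2\eta+C\eta L^{13}+\tilde O(k^{-1/2})\le CL^{-4R-2}.\tag{4.7}$$
The pair $(\mathbf 1_B,\varphi_0)$ gives (4.2) with $f$ in place of $g$.

Put $Q=\min(1,f^2/L^2)$ and $I_i=\int_{B^c}f^2Q^i$. We have $f\varphi_i(f)\asymp f^2Q^i$ and $0\le\varphi_i'(f)\le CQ^i$. Since $\tau\le\theta^2$ on $B^c$, (4.7) implies
$$I_i\le C(\theta/L)^2I_{i-1}+CL^{-4R-2},\qquad1\le i\le R.$$
Also $I_0\le\|\sigma\|^2$ and $\|[f\mathbf 1_{B^c}]_\Theta\|^2\le(L/\Theta)^{2R}I_R$. Iteration gives (4.3) with $f$ in place of $g$.

*Choice of the sample.* By Markov's inequality there is a realization with at most $CkL^{-4}$ errors in all and with $\sum\iota_x\sqrt k\,|\sigma_x|\le3k/L$. Let $Y'$ be the union of its recorded sets. Then $|Y'|\le L^Ck$.

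The sets $Y'\cap S_0$ and $S_0\setminus S$ differ only at errors. Hence $\|g-f\|\le C/L$, and (4.2) and (4.3) follow.

It remains to count the possible sets $Y'$. Such a set is determined by the following data:

- the integer vector $(\iota_x\sqrt k\,\sigma_x)_{x\in Y}$, whose $l_1$-norm is at most $3k/L$;
- for each point of its support, the step at which that point was deleted, if any;
- for each of the at most $L^C$ steps, its type, the set $D$ and the size of the recorded set, and in Stage 3 also $B$, $i$ and $k\|f\|^2$.

Indeed, these data determine all $c_x^*$, and a superlevel set is determined by its size. The logarithm of the number of possibilities is at most $C(k/L)\log(L+|Y|/k)+\tilde O(1)$. The last term is absorbed because $k\ge n^{1/3}$. ∎

### 4.4 Test procedure

We may assume $\delta<1/10$, and it suffices to prove (2.2) with $6\delta$ in place of $\delta$. Constants now depend on $\delta$.

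Let $\Delta$ and $k$ be integers with $2\le\Delta\le(\log n)^{2/\delta}$ and $N/\Delta\le k\le N\Delta$. Use Lemma 4.3 with $R=\lceil2/\delta\rceil$, and put
$$L_1=\lceil\Delta\log n\rceil^4,\qquad L_2=\lceil\Delta\Lambda\rceil^4,\qquad\mathcal B=\mathcal B(k,L_1)\cup\mathcal B(k,L_2),$$
$$\mathcal Y_0=\{\mathbb Z_n\},\qquad\mathcal Y_i=\bigcup_{Y\in\mathcal Y_{i-1}}\mathcal Y(Y,k,L_i),\quad i=1,2.$$
Since $\log L_1\le C\Lambda$, we have
$$\log|\mathcal Y_i|\le Ck\Delta^{-4},\qquad i=1,2.\tag{4.8}$$

We take the union of the following tests from Lemma 4.1.

**T1.** $A$ is the identity, $\theta=0,1,2,\dots$, and $h=u^2+\theta$.

**T2.** $A$ is the single row $g/\|g\|$ or $g_Y/\|g\|$, and $\theta=0$. Here $0\ne g\in\mathcal G(Y,k,l)$ and $l\le n$. Either $Y=\mathbb Z_n$ and $k\le n$ is arbitrary, or $Y\in\mathcal Y_2$.

**T3.** For $Y\in\mathcal Y_0$ or $Y\in\mathcal Y_1$, and for nonempty $B\in\mathcal B$,
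$$Aw=\big((2\operatorname{mes}B)^{-1/2}\langle w_Y,\mathbf 1_Be_x\rangle\big)_{x\in Y}.$$
Here $\theta^2=C_1\Lambda$, and $C_1$ is a large constant chosen below.

In T2 and T3, group the tests by their kind, by the family from which $Y$ is taken, and by those of $k,l,\Delta$ that occur. Let $h$ be $4\log n$ plus the logarithm of the size of the group.

There are $O(n^3)$ groups, so the union has level at most $2e^{-u^2}+C/n\le Ce^{-u^2}$. The test $\psi_{n,u}$ applies this union to both $X$ and $HX$.

### 4.5 Second kind errors

Let $\beta(\psi_{n,u},v)>e^{-u^2}$, and let $w$ be $v$ or $Hv$. All the bounds of Lemma 4.1 hold for $w$. From T1,
$$\sum_x[w_x]_\theta^2\le C(u^2+\theta+Ne^{-\theta^2/5}),\qquad\theta=0,1,\dots\tag{4.9}$$
Take $\theta=0$ and $\theta=\lceil(5\log(e+N/k))^{1/2}\rceil$. Since $u^2\le\log n\le2k\log(e+N/k)$, we obtain part 1 of Theorem 3.

**Lemma 4.4.** *Let $1\le k\le n$ and $\log n\le\varrho^2\le N$. Put $\Delta=\lceil1+N/\varrho^2+N/k+k/N\rceil$ and*
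$$\Theta^2=Ck\min\{\log n\cdot\log(e+k\varrho^{-2}\log n),\ \ \Lambda\Delta^{6\delta}\}.$$

*(I) If $\sigma$ has exactly $k$ nonzero coefficients, all equal to $\pm\varrho/\sqrt k$, then there is $g$ with $\max_z|g(z)|\le\Theta$, $\|g\|\le C\varrho$ and $\langle w,\sigma-g\rangle\le C\varrho^2$.*

*(II) If $\sigma$ has at most $k$ nonzero coefficients, $|\sigma|_1\le\varrho\sqrt k$ and $\|w-\sigma\|\le\varrho$, then $\|[w]_\Theta\|\le C\varrho$.*

**Proof.** For the first term of the minimum, use T2 and Lemma 4.2 with $Y=\mathbb Z_n$ and $l=\lceil\varrho^2/\log n\rceil$. Here $h\le C\varrho^2$.

If $\Delta>(\log n)^{2/\delta}$, the first term is at most a constant times the second. So assume $\Delta\le(\log n)^{2/\delta}$. Note that $1/\Delta\le k/\varrho^2\le\Delta^2$.

In case (II), truncate the coefficients of $\sigma$ at $\pm\Delta$, and round them towards zero to multiples of $\varrho/\sqrt k$. By (4.9) we still have $\|w-\sigma\|\le C\varrho$. In both cases $\sqrt k\,\sigma_x/\varrho$ are now integers of modulus at most $\Delta^2$, and $\|\sigma\|\le\Delta\varrho$.

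We first record what T3 gives. By (4.8), $h\le C\varrho^2/\Delta^2$. Also $\sqrt{h|Y|}\le\sqrt n(\log n)^C$, both for $Y\in\mathcal Y_0$ and for $Y\in\mathcal Y_1$. For large $C_1$, Lemma 4.1 therefore yields
$$\operatorname{mes}B\cdot\sum_x[(Aw)_x]_\theta^2\le C\varrho^2/\Delta^2.$$
Consequently, if $f$ is supported on $Y$, $|f|_1\le\varrho\sqrt k$ and $\|f\|\le\Delta\varrho$, then
$$|\langle w_Y,\mathbf 1_Bf\rangle|\le C\varrho\sqrt{k\Lambda\operatorname{mes}B}+C\varrho^2.\tag{4.10}$$

Put $l=\lceil\varrho^2/\log L_2\rceil$. Choose $C_2\ge1$ so that $\Theta_2=C_2\Delta^\delta\sqrt{k\Lambda}$ satisfies the condition on $\Theta$ in Lemma 4.2. This is possible because the lower bound required there is $O(\sqrt k\log L_2)$. For $i=2,1$ put
$$\theta_i=2\Theta_i,\qquad\Theta_{i-1}=\Theta_i+\Delta^\delta\theta_i.$$
Then $\Theta_0\le C\Delta^{3\delta}\sqrt{k\Lambda}$. After division by $\varrho$, all these levels lie in $[1/L_2,L_2]$.

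Let $Y_0=\mathbb Z_n$. For $i=1,2$ apply Lemma 4.3 to $\sigma_{Y_{i-1}}/\varrho$, with $L_i$ and $\theta_i/\varrho$. We get $Y_i\in\mathcal Y_i$ and $B_i\in\mathcal B$. Put
$$g_i=\sigma_{Y_{i-1}}-\sigma_{Y_i},\qquad g_i'=[g_i\mathbf 1_{B_i^c}]_{\Delta^\delta\theta_i},\qquad b_i=\theta_i\sqrt{\operatorname{mes}B_i}.$$
Then
$$b_i\le\|g_i\mathbf 1_{B_i}\|+C\varrho,\qquad\|g_i'\|\le C\varrho/\Delta.\tag{4.11}$$
Since $|Y_2|\le L_2^Ck$, the tests T2 for $Y_2$ and $l$ have $h\le C\varrho^2$. So Lemma 4.2 applies to $\sigma_{Y_2}$ at level $\Theta_2$.

*Case (I).* Let $g_0$ be the function which Lemma 4.2 gives for $\sigma_{Y_2}$. Put
$$g=g_0+\sum_{i=1,2}(g_i\mathbf 1_{B_i^c}-g_i').$$
Then $\max|g(z)|\le\Theta_0$ and $\|g\|\le C\varrho$.

Since $\|g_i\|\le\varrho$, (4.11) gives $b_i\le C\varrho$. Then (4.10) with $Y=\mathbb Z_n$ gives $\langle w,g_i\mathbf 1_{B_i}\rangle\le C\varrho^2$. Finally $\langle w,g_i'\rangle\le C\sqrt N\varrho/\Delta\le C\varrho^2$. Adding these bounds proves (I).

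*Case (II).* We show that $\|[\sigma_{Y_i}]_{\Theta_i}\|\le C\varrho$ for $i=2,1,0$. For $i=2$ this is Lemma 4.2. Assume it for some $i\ge1$, and put $T=\|\sigma_{Y_{i-1}}\mathbf 1_{B_i}\|$.

By (4.11),
$$b_i\le T+\|\sigma_{Y_i}\mathbf 1_{B_i}\|+C\varrho\le T+b_i/2+C\varrho.$$
By (4.10) and $\|w-\sigma\|\le C\varrho$,
$$T^2\le\langle w_{Y_{i-1}},\mathbf 1_{B_i}\sigma_{Y_{i-1}}\rangle+C\varrho T\le C\varrho(b_i+\varrho+T).$$
Together these give $T\le C\varrho$. Hence
$$\|[\sigma_{Y_{i-1}}]_{\Theta_{i-1}}\|\le T+\|g_i'\|+\|[\sigma_{Y_i}]_{\Theta_i}\|\le C\varrho.$$
The case $i=0$ proves (II). ∎

**Proof of Theorem 3, part 2.** Put $\varrho=c_0\sqrt E$. By part 1, $\varrho^2\le N$ if $c_0$ is small. The coordinates of $Hw'$ are at most $\varrho\sqrt{2m/n}$ in modulus. So $\sqrt E\le\varrho\sqrt{2km/n}+\varrho$, whence $km\ge n/2$. This already gives (2.2) when $\varrho^2<\log n$.

Let $\varrho^2\ge\log n$. Apply (I) to $w=v$, with $\sigma_x=(\varrho/\sqrt k)\operatorname{sign}v_x$ on the $k$ given coordinates. We get
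$$\varrho\sqrt E\le\langle v,\sigma\rangle\le\langle w'+w'',Hg\rangle+C\varrho^2\le\varrho\,\Theta\sqrt{m/n}+C\varrho^2.$$

Next apply (II) to $w=Hv$ and $\sigma=w'$, with $m$ in place of $k$. Since $w(z)=\sqrt n\,v_z$, we get $\sqrt E\le\Theta\sqrt{k/n}+C\varrho$.

For small $c_0$ both cases give $E\le4\Theta^2k_2/n$, where $\Theta$ is computed with $k_1$. The second term in $\Theta^2$ gives the second bound in (2.2).

The first term gives $n/k_2\le Ct\log(e+t)$, where $t=k_1\varrho^{-2}\log n$. Hence $t\ge C^{-1}(n/k_2)/\log(en/k_2)$, which is the first bound. ∎

## 5 Upper bounds for ellipsoids and Besov bodies

### 5.1 An interpolation inequality

**Lemma 5.1.** *For $\kappa\in\Xi$ there are $\delta,\delta_0,C>0$ such that every $v$ with $\beta(\psi_{n,u},v)>e^{-u^2}$ satisfies*
$$|v|_p/U_n\le C\,(|Hv|_q/W_n)^{\gamma'},\qquad|\gamma'-\gamma|\le\delta_0.$$
*Here $\psi_{n,u}$ is the test of Theorem 3 for this $\delta$. The constants can be chosen uniformly on a compact set $K$ as in Theorem 2.*

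**Proof.** In this proof we write $\gamma$ for $\gamma'$ and compute $d,M,\mu$ accordingly. For small $\delta_0$ the case in the table of Section 3.1 does not change.

Put $Q=|Hv|_q$ and $J_*=E_*^dk_*^{-a}m_*^{-\gamma b}$. We must show that $|v|_p\le CJ_*Q^\gamma$.

Let $E_k$ be $k$ times the square of the $k$th largest value of $|v_x|$. With sums over powers of two,
$$|v|_p\le\sum_kE_k^{1/2}k^{-a}.\tag{5.1}$$
Also $\sum_k\mathcal E(k)^dk^{-M}$ is $O(N^{d-M})$ for $0<M<d$, and is $O((\log n)^d)$ for $M>d$.

If $a,b\le0$, then $|v|_p\le n^{-a}\|v\|\le Cn^{-a}N^d(n^{-b}Q)^\gamma$.

If $b\le0<a$, use $E_k^{1/2}\le C\mathcal E(k)^d(n^{-b}Q)^\gamma$ in (5.1).

If $a\le0<b$, use $|v|_p\le n^{-a}\|Hv\|$ and apply (5.1) to $Hv$ with exponent 2. The $m$th term is at most $C\mathcal E(m)^d(Qm^{-b})^\gamma$. This settles these three cases.

Let $a,b>0$. Fix $k$ with $E=E_k>0$. Let $m$ be the least integer with $Qm^{-b}\le c_0\sqrt E$, or let $m=n$ if that integer exceeds $n$. Since $Q\ge\sqrt E$, we have $Q\ge C^{-1}\sqrt E\,m^b$. So the $k$th term of (5.1) is at most $CJQ^\gamma$, where
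$$J=E^dk^{-a}m^{-\gamma b}.$$

The $m$ largest coordinates of $Hv$ have $l_1$-norm at most $Qm^{1/2-b}$. The others have $l_2$-norm at most $Qm^{-b}$. Thus for $m<n$, Theorem 3 gives (2.2) and
$$km\ge n/2,\qquad E\le C\min(\mathcal E(k),\mathcal E(m)).$$
For $m=n$ all these inequalities follow from $E\le C\mathcal E(k)$.

It suffices to prove that, for some $\delta_1>0$,
$$J\le CJ_*\max(k/k_*,\ k_*/k,\ m/m_*,\ m_*/m)^{-\delta_1},\tag{5.2}$$
since (5.1) can then be summed. The constraints and (5.2) are symmetric in $k$ and $m$. So we may assume that $M=a>\gamma b=\mu$. Put $t=n/m$.

In the degenerate case the first bound in (2.2) gives
$$J/J_*\le C(k/t)^{d-M}\,t^{\mu-M}\log^d(et).$$
Since $k/t\ge1/2$ and $t\ge1$, this implies (5.2).

In the Gaussian case put $\Delta=N/E+N/k+k/N$ and $y=Et/(k\Lambda)$. Then
$$J/J_*=(E/N)^{d-\mu}(k/N)^{\mu-M}y^\mu.$$
We have $0<M-\mu<d-\mu$ and $E\le C\mathcal E(k)$. So the product of the first two factors is at most $C\Delta^{-\delta_2}$ for some $\delta_2>0$.

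The second bound in (2.2) gives $y\le C\Delta^\delta$. For small $\delta$ we obtain
$$J/J_*\le C\Delta^{-\delta_2/2}\min(1,y)^\mu.$$
Finally $t/\Lambda=yk/E$ and $(C\Delta)^{-1}\le k/E\le\Delta^2$. So the maximum in (5.2) is at most $C\Delta^3/\min(1,y)$, and (5.2) follows.

All the strict inequalities used here hold uniformly on $K$. ∎

### 5.2 Union over the levels

Put $j_0=\lceil\sqrt{\log\varepsilon^{-1}}\,\rceil$. To the levels $j<j_0$ taken together, apply Lemma 4.1 with the identity matrix, $\theta=0$ and $h=j_0$. Unless its second kind error is at most $e^{-j_0}$, these levels contribute at most $2^{Cj_0}=o(\varepsilon^{-\gamma})$ to $\|v\|_{r,p,1}$.

To each level $j\ge j_0$ apply $\psi_{2^j,u_j}$, where
$$u_j^2=\begin{cases}u_0^2+2\log(1+|j-j_*|)&\text{for Theorem 1},\\2\log j&\text{for Theorem 2}.\end{cases}$$
In the first line $u_0\ge1$ is fixed and $j_*$ is computed with $u=1$. The second choice does not depend on $\kappa$. In both cases $u_j^2\le\log2^j$ for small $\varepsilon$.

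Let $\psi_\varepsilon$ be the union of all these tests. Its level is at most $Ce^{-u_0^2}+o(1)$ in the first case and $o(1)$ in the second.

Suppose that $\|\hat v\|_{s,q,\infty}\le1/\varepsilon$ and
$$\beta(\psi_\varepsilon,v)>e^{-j_0}+\max_{j\ge j_0}e^{-u_j^2}.$$
Put $y_j=(\varepsilon n^sW_n)^{-1}$, where $n=2^j$ and $u=u_j$. Lemma 5.1 with $\gamma'=\gamma\pm\delta_0$, together with (3.1), gives
$$2^{jr}|v_j|_p\le C\varepsilon^{-\gamma}\Psi_n\min(y_j,1/y_j)^{\delta_0}.$$

Up to factors $C(2+|j-j_*|)^{C}$, the quantity $\Psi_n$ equals its value on the critical level, and $y_j$ equals $2^{(j_*-j)/\phi}$. Summing over $j$ and using (3.2), we get
$$\|v\|_{r,p,1}\le\begin{cases}C(u_0)\,\rho_\varepsilon^*/\varepsilon&\text{in the first case},\\C\rho^*_{\varepsilon,ad}/\varepsilon&\text{in the second}.\end{cases}$$
Such a $v$ does not belong to the alternative under the assumptions of part 1 of the theorems. Since $u_0$ is arbitrary, Theorems 1 and 2 are proved. ∎
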